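\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\mainmatter
\title{One Matrix or One per Arm:\\ Space--Regret Trade-offs for Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Space--Regret Trade-offs for Contextual Linear Bandits}
\institute{}
\maketitle

\begin{abstract}
We study $K$-armed bandits in which the expected payoff of each arm is its own linear function of an adversarial context in $\reals^d$. Up to $\poly(K,d,\log T)$ factors, known algorithms attain regret $\sqrt T$, or $1/\Delta$ under a reward gap $\Delta$, by storing one $d\times d$ matrix per arm. We prove that nearly $Kd^2$ bits are necessary for these rates, and we find the exponents that replace them. With one matrix shared by all arms, we obtain regret $O(K^{4/5}(d\log T)^{2/5}T^{3/5})$ and, for a known gap, $K\poly(d,\log\frac1\Delta)\Delta^{-2}\log T$. Conversely, for fixed $\mu\in(0,1]$ and $Kd^3\le T\le\exp(d^{o(1)})$, every learner with $Kd^{2-\mu}$ bits has worst-case regret at least $(Kd)^{2/5}T^{3/5-o(1)}$ as $d\to\infty$, even against an oblivious adversary. If the adversary can read the learner's memory, $\Delta\le1/(32d)$ and $(K/\Delta)^{20}\le T\le e^{o(d)}$, then $o(Kd^2/\log d)$ bits force regret $\Omega(Kd^{-2}\Delta^{-2}\log T)$, and $o(d^2/\log d)$ bits force regret $\Omega(\Delta\sqrt T)$.

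\medskip\noindent\textbf{Keywords:} Contextual Linear Bandits, Space Lower Bounds, Adversarial Contexts
\end{abstract}

\section{Introduction}

In a contextual linear bandit, a learner repeatedly observes a context $x\in\reals^d$, plays one of $K$ arms, and receives a noisy reward. The mean reward of arm $a$ is $x^\dagger\theta_a$, where $\theta_1,\dots,\theta_K$ are unknown and unrelated. Performance is measured by the regret against a policy that knows these vectors.

Bento, Ioannidis, Muthukrishnan and Yan~\cite{bento} asked how much time and space such a learner needs. For i.i.d.\ contexts and a gap $\Delta$ between optimal and suboptimal arms, they obtained regret proportional to $\Delta^{-2}\log T$ in $O(Kd^2)$ space, and they left adversarial contexts open. Optimistic algorithms do handle adversarial contexts. Up to $\poly(K,d,\log T)$ factors, their regret is $\sqrt T$ in general and $1/\Delta$ under a gap~\cite{abbasi}. They use the same space, because they too record, for every arm, the second moments of the contexts in which it was played.

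\medskip\noindent{\bf Example 1.} {\em (Recommendation)}
A service has a thousand items and describes each user by a thousand features. The model has $10^6$ parameters, and one second-moment matrix has another $10^6$ entries. One matrix per item, as in LinUCB with disjoint models~\cite{li}, takes $10^9$ entries. All items face the same stream of users, so one might hope that a single matrix is enough.\hfill$\square$

\medskip
This paper determines what is lost by keeping a single matrix, and shows that the loss persists until there is room for nearly all $K$ of them. We prove three things.
\begin{itemize}
\item Two algorithms with $O(d^2+Kd)$ time per step and $O((d^2+Kd)\log T)$ bits handle adversarial contexts. One has regret $O(K^{4/5}(d\log T)^{2/5}T^{3/5})$. The other, given the gap, has regret $K\poly(d,\log\frac1\Delta)\Delta^{-2}\log T$. This is the guarantee sought in~\cite{bento}, in less space than was used there.
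\item The exponent $3/5$ is optimal below nearly $Kd^2$ bits. For fixed $\mu\in(0,1]$ and $Kd^3\le T\le\exp(d^{o(1)})$, an oblivious adversary can force regret $(Kd)^{2/5}T^{3/5-o(1)}$ on any learner with $Kd^{2-\mu}$ bits. This is within a factor $K^{2/5}T^{o(1)}$ of our upper bound.
\item Against an adversary that sees the learner's state, as described in~\cite{bento}, the rate $K\Delta^{-2}\log T$ is optimal up to $\poly(d,\log\frac1\Delta)$ factors for learners with $o(Kd^2/\log d)$ bits. With $o(d^2/\log d)$ bits, the regret is $\Omega(\Delta\sqrt T)$. Both statements are for large $d$, $\Delta\le1/(32d)$ and $(K/\Delta)^{20}\le T\le e^{o(d)}$.
\end{itemize}
The lower bounds allow randomization and unlimited computation within each step. Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering
\caption{Optimal worst-case regret, in the parameter ranges of Theorems~\ref{th:gaplb} and~\ref{th:mmlb}. Factors $\poly(K,d)T^{o(1)}$ in the regret and $d^{o(1)}$ in the space are omitted. The lower bound $\Delta^{-2}$ is for an adversary that sees the learner's state.}\label{tab}
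\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}l}
\toprule
Space & No gap & Gap $\Delta$ & Source\\
\midrule
above $Kd^2$ & $T^{1/2}$ & $\Delta^{-1}$ & known~\cite{abbasi,lai}\\
between $d^2+Kd$ and $Kd^2$ & $T^{3/5}$ & $\Delta^{-2}$ & this paper\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds do not follow by adding up $K$ copies of a bound for one regression problem. Once the learner has $d^2$ numbers, it can defeat any such copy by playing an arm on contexts meant for other arms. It pays regret to do so, and the exponent $3/5$ comes from this exchange. Our main technical tool is an information inequality that passes uncertainty from one time scale to the next with only a polylogarithmic loss, even in the presence of these extra observations.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the theorems, which are proved in Sections~\ref{sec:ub}--\ref{sec:mmlb}. Section~\ref{sec:obl} discusses gaps under oblivious adversaries, and Section~\ref{sec:concl} concludes.

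\section{Related Work}\label{sec:related}

The algorithm of~\cite{bento} separates uniform exploration from exploitation, as epoch-Greedy does~\cite{langford}. Its regret depends on the least nonzero eigenvalue of the context covariance. LinUCB~\cite{li} and OFUL~\cite{abbasi} need no such assumption. Applied to the stacked vector $(\theta_1,\dots,\theta_K)$, OFUL has a block-diagonal design matrix with $Kd^2$ entries and gives the upper bounds in the first row of Table~\ref{tab}. Thus polylogarithmic regret under adversarial contexts was already available in $Kd^2$ space. Our concern is whether that space is needed.

Several methods use less. Foster and Rakhlin~\cite{foster}, building on Abe and Long~\cite{abe}, reduce contextual bandits to online regression. With gradient descent this gives a $T^{3/4}$ rate with $O(Kd)$ numbers. Sketched and low-rank versions of LinUCB~\cite{kuzborskij,shustova} compress the design matrices, with an accuracy that depends on their spectra. Neu and Olkhovskaya~\cite{neu} combine importance weights with one covariance matrix for all arms and obtain a $T^{2/3}$ rate. Their contexts are i.i.d.\ from a known distribution and their rewards are adversarial.

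Memory lower bounds are known for streaming linear prediction~\cite{dagan,sharan}, convex optimization~\cite{marsden,menart} and convex feasibility~\cite{blanchard,yu}. The closest to ours is that of Blanchard~\cite{blanchard}. He shows that deterministic feasibility algorithms with polynomially subquadratic memory, and randomized ones with polynomially less than $d^{5/4}$ bits, need a number of queries polynomial in the inverse accuracy. We take from that paper the idea of several hidden random subspaces, refreshed on nested time scales. Its proof uses the geometry of the algorithm's query points. A bandit learner outputs only an arm, so we need a different argument. Moreover, all these problems become easy once one $d\times d$ matrix can be stored. We know of no earlier regret lower bound for linear bandits that exploits a memory limit above this size.

Our proofs use several other known ideas. The exploration test in Algorithm~\ref{alg:gap} comes from KWIK regression and selective sampling~\cite{strehl,cesa}. Algorithm~\ref{alg:mm} uses the sampling rule of~\cite{abe,foster} and the potential of the online Newton step~\cite{hazan}; its step sizes are the new ingredient. Theorem~\ref{th:gaplb} uses the white-box adversary of~\cite{ajtai}, the inner-product extractor of~\cite{chor} and the change of measure of~\cite{lai}. In Theorem~\ref{th:mmlb}, Lemma~\ref{lem:rect} is in the spirit of Hellinger cut-and-paste arguments~\cite{baryossef}, and conditioning on a random number of extra observations follows~\cite{montanari,raghavendra}.

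\section{Model}\label{sec:model}

\paragraph{Contexts.} At each time $t=1,\dots,T$, an adversary presents $x_t\in\reals^d$ with $\|x_t\|\le1$. An \emph{oblivious} adversary fixes the sequence in advance. A \emph{white-box} adversary chooses $x_t$ knowing the past and the learner's current state, but not its future random choices.

\paragraph{Arms and Memory.} The arms are $[K]=\{1,\dots,K\}$, with $K\ge2$. An \emph{$S$-bit learner} carries a state $M\in\{0,1\}^S$ between steps, starting from a fixed state. It draws the arm $a_t$ from a distribution determined by $(t,M,x_t)$. After seeing the reward $r_t$, it draws its next state from a distribution determined by $(t,M,x_t,a_t,r_t)$. These rules are arbitrary measurable maps, and may depend on $K$, $d$, $T$ and the gap.

\paragraph{Payoff.} The reward is $r_t=x_t^\dagger\theta_{a_t}+\epsilon_t$, where $\|\theta_a\|\le1$ for all $a$. Given the past, $x_t$ and $a_t$, the noise satisfies $\E e^{s\epsilon_t}\le e^{s^2/2}$ for all real $s$. Our lower bounds use independent $N(0,1)$ noise.

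\paragraph{Regret.} An \emph{instance} consists of the vectors $\theta_a$ and an adversary. The regret is
\[
R(T)=\E\sum_{t=1}^T\Big(\max_a x_t^\dagger\theta_a-x_t^\dagger\theta_{a_t}\Big).
\]
For $0<\Delta\le1$, an instance is \emph{$\Delta$-separated} if, in every context presented, each suboptimal arm has mean at least $\Delta$ below the best.

\paragraph{Notation.} Logarithms are natural and $\|x\|_V^2=x^\dagger Vx$. We write $I(\cdot\,;\cdot)$, $h$, $\KL$ and $\TV$ for mutual information, differential entropy, relative entropy and total variation, and $\avg$ for a uniform average. The letters $c,C$ denote positive universal constants. Other auxiliary symbols are local to each algorithm or proof.

\section{Main Results}\label{sec:results}

A shared matrix describes the data of every arm correctly as long as arms are sampled uniformly. Algorithm~\ref{alg:gap} therefore explores uniformly whenever the current context is poorly covered by past exploration, and plays greedily otherwise.

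\begin{algorithm}[t]
\caption{Shared-matrix exploration}\label{alg:gap}
\begin{algorithmic}
\STATE $\Lambda\leftarrow C_0\big(d\log(2d/\Delta)+\log T\big)$, with $C_0$ a large universal constant
\STATE $\lambda\leftarrow K\Lambda$; $V\leftarrow\lambda I$; $b_a\leftarrow0$ for all $a$
\FOR{$t=1$ to $T$}
\IF{$x_t^\dagger V^{-1}x_t>\Delta^2/(10^4\lambda)$}
\STATE Play a uniformly random arm $a$; $V\leftarrow V+x_tx_t^\dagger$; $b_a\leftarrow b_a+Kr_tx_t$
\ELSE
\STATE Play $\arg\max_a x_t^\dagger V^{-1}b_a$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without a gap, arms should be sampled unevenly. The shared matrix then overstates how much is known about an arm that has a small probability $p_a$, and a step size of $1/p_a$ compensates for this. Algorithm~\ref{alg:mm} also places a floor under the step size. Frequently played arms then learn faster, while the total variance stays of the order that the rarely played arms can already cause.

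\begin{algorithm}[t]
\caption{Shared-matrix inverse gap weighting}\label{alg:mm}
\begin{algorithmic}
\STATE $\gamma\leftarrow\max\{K,(\sqrt K\,T/(d\log T))^{2/5}\}$; $\Gamma\leftarrow3\gamma$; $V\leftarrow2\Gamma I$; $\hat\theta_a\leftarrow0$ for all $a$
\FOR{$t=1$ to $T$}
\STATE For all $a$, let $y_a$ be $x_t^\dagger\hat\theta_a$ clipped to $[-1,1]$; $b\leftarrow\arg\max_ay_a$
\STATE $p_a\leftarrow1/(K+\gamma(y_b-y_a))$ for $a\ne b$; $p_b\leftarrow1-\sum_{a\ne b}p_a$
\STATE Play $a\sim p$; $\eta_a\leftarrow\max\{1/p_a,\sqrt{K\Gamma}\}$
\STATE $V\leftarrow V+x_tx_t^\dagger$; $\hat\theta_a\leftarrow\hat\theta_a+\eta_a(r_t-x_t^\dagger\hat\theta_a)V^{-1}x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the next three theorems we assume $T\ge\max\{3,K,d\}$, and also $T\ge1/\Delta$ for Algorithm~\ref{alg:gap}. The adversary may be white-box.

\begin{theorem}\label{th:cost}
Both algorithms use $O(d^2+Kd)$ arithmetic operations per step. They can be implemented as $O((d^2+Kd)\log T)$-bit learners, with the regret bounds below changed only by constant factors.
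\end{theorem}

\begin{theorem}\label{th:gapub}
On every $\Delta$-separated instance, Algorithm~\ref{alg:gap} satisfies
\[
R(T)\le\frac{CKd\log(2/\Delta)}{\Delta^2}\Big(\log T+d\log\frac{2d}\Delta\Big).
\]
\end{theorem}

\begin{theorem}\label{th:mmub}
On every instance, Algorithm~\ref{alg:mm} satisfies $R(T)\le16K^{4/5}(d\log T)^{2/5}T^{3/5}$.
\end{theorem}

Our main results say that neither exponent can be improved without almost $Kd^2$ bits.

\begin{theorem}\label{th:gaplb}
There are universal constants $c,d_0$ with the following property. Let $d\ge d_0$, $\Delta\le1/(32d)$ and $(K/\Delta)^{20}\le T\le e^{cd}$. Over $\Delta$-separated instances with a white-box adversary, the worst-case regret of any $S$-bit learner is at least
\begin{enumerate}
\item[(a)] $cK\log T/(d^2\Delta^2)$, if $S\le cKd^2/\log d$;
\item[(b)] $c\Delta\sqrt T$, if $S\le cd^2/\log d$.
\end{enumerate}
\end{theorem}

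\begin{theorem}\label{th:mmlb}
There are universal constants $C,d_0$ with the following property. Let $d\ge d_0$, $T\ge Kd^3$ and $(\log T)^C\le Q\le d$. For every learner with $S\le Kd^2/Q$ bits, there is an instance with an oblivious adversary on which
\[
R(T)\ge(Kd)^{2/5}\,T^{3/5-\varepsilon},\qquad\text{where }\ \varepsilon=\frac{C\log\log T}{\log Q}.
\]
\end{theorem}

The exponent $3/5$ can be understood informally as follows. A learner with a regret budget $B$ can afford about $B/K$ uniformly exploring plays of each arm. With one shared matrix, these locate $\theta_a$ to within squared distance $r^2\approx Kd^2/B$. Inside this ball, a learner without a matrix for arm $a$ can be forced into about $r^2/\Delta^2$ prediction errors of size $\Delta$. Each takes $\Delta^{-2}$ steps to notice. Solving $T\approx Kr^2/\Delta^4$ and $B\approx\Delta T$ gives $B\approx(Kd)^{2/5}T^{3/5}$.

\subsection{An Example of the Scaling with Space}

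Let $K=d$, $T=\lceil d^{\log d}\rceil$ and $S=d^s$, so that every $\poly(K,d)$ factor is $T^{o(1)}$. For each fixed $2<s<3$, the minimax regret is $T^{3/5+o(1)}$, by Theorems~\ref{th:mmub} and~\ref{th:mmlb} with $Q=d^{3-s}$. For $s>3$ it is $T^{1/2+o(1)}$.

Now impose the gap $\Delta=T^{-1/40}$ and let the adversary be white-box. The optimal regret is $\Omega(\Delta^{-19})$ for $s<2$. It is $\Delta^{-2+o(1)}$ for $2<s<3$, and $\Delta^{-1+o(1)}$ for $s>3$. In both problems, $K^{0.99}$ matrices give the same exponent as one.

\section{Proofs of Theorems \ref{th:cost}--\ref{th:mmub}}\label{sec:ub}

\subsection{Proof of Theorem \ref{th:gapub}}

Suppose there are $n$ exploration steps. Each multiplies $\det V$ by at least $1+\Delta^2/(10^4\lambda)$, while $\det V\le(\lambda+n/d)^d$. Hence $z=n/(d\lambda)$ satisfies $z\le2\cdot10^4\Delta^{-2}\log(1+z)$. It follows that
\begin{equation}\label{eq:n}
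n\le Cd\lambda\Delta^{-2}\log(2/\Delta),\qquad\lambda I\preceq V\preceq\lambda\chi I,\quad\text{where }\chi=Cd\Delta^{-3}.
\end{equation}

Fix an arm $a$. At an exploration step $t$, let $\zeta_t=K\mathbf 1\{a_t=a\}r_t-x_t^\dagger\theta_a$. Write $f=x_t^\dagger\theta_a$. Since $e^z\le1+z+z^2$ for $z\le3/2$, for $|s|\le1/K$ we have, conditionally on the past and $x_t$,
\[
\E e^{s\zeta_t}\le e^{-sf}\Big(1+\frac{e^{sKf+s^2K^2/2}-1}{K}\Big)\le e^{3Ks^2}.
\]
Let $G$ be the running sum of $\zeta_tx_t$ over exploration steps. For a fixed $v$ with $\|v\|\le1/K$, the maximal inequality for nonnegative supermartingales shows that
\begin{equation}\label{eq:ville}
v^\dagger G\le3K\|v\|_V^2+\Lambda\quad\text{at all times},
\end{equation}
except with probability $e^{-\Lambda}$. The ball of radius $1/K$ has a $1/(2K\sqrt\chi)$-net of size at most $(5\sqrt\chi)^d$. If $C_0$ is large, then with probability at least $1-1/T$, \eqref{eq:ville} holds for all arms and all net points.

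Assume this event, and let $\rho=\sqrt\lambda/K$. If $G\neq0$, the vector $\rho V^{-1}G/\|G\|_{V^{-1}}$ has $V$-norm $\rho$ and lies in the ball. Some net point is within $V$-distance $\rho/2$ of it. For that point, \eqref{eq:ville} gives
\[
\tfrac\rho2\|G\|_{V^{-1}}\le3K(\tfrac32\rho)^2+\Lambda\le8\Lambda,
\]
so $\|G\|_{V^{-1}}\le16\sqrt\lambda$. Since $V^{-1}b_a-\theta_a=V^{-1}(G-\lambda\theta_a)$, every prediction at a greedy step has error at most $17\sqrt\lambda\|x_t\|_{V^{-1}}\le0.17\Delta$. Thus every greedy step plays an optimal arm. The regret is at most $2\E n+2$, and \eqref{eq:n} completes the proof.\qed

\subsection{Proof of Theorem \ref{th:mmub}}

If $\gamma=K$, the stated bound exceeds $2T$, so assume $\gamma>K$. Fix a step and put $f_a=x_t^\dagger\theta_a$ and $z_a=x_t^\dagger(\hat\theta_a-\theta_a)$. For every arm, including $b$, we have $1/p_a\le K+\gamma(y_b-y_a)\le\Gamma$.

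We first recall the calculation of~\cite{abe,foster}. If $*$ is an optimal arm, the expected regret of the step is
\[
\sum_ap_a(y_b-y_a)+\sum_ap_a(y_a-f_a)+(f_*-y_*)-(y_b-y_*).
\]
The first term is at most $K/\gamma$. Since $|y_a-f_a|\le|z_a|$, the second is at most $\frac1{2\gamma}+\frac\gamma2\sum_ap_az_a^2$, and the third is at most $\frac1{2\gamma p_*}+\frac\gamma2p_*z_*^2$. Using the bound on $1/p_*$ and summing over time,
\begin{equation}\label{eq:igw}
R(T)\le\frac{2KT}\gamma+\gamma\,\E\sum_t\sum_ap_az_a^2 .
\end{equation}

Consider the potential $\Phi=\sum_a\|\hat\theta_a-\theta_a\|_V^2$, which is initially at most $2K\Gamma$. Let $\ell_t=x_t^\dagger V^{-1}x_t$, computed after $V$ is updated, and define $\eta_a$ for every arm by the formula in the algorithm. The conditional expected change in the term of arm $a$ is at most
\[
z_a^2-2p_a\eta_az_a^2+p_a\eta_a^2\ell_t(z_a^2+1)\le-\tfrac12p_a\eta_az_a^2+p_a\eta_a^2\ell_t .
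\]
Here we used $p_a\eta_a\ge1$, $\eta_a\le\Gamma$ and $\ell_t\le1/(2\Gamma)$. Moreover,
\[
\sum_ap_a\eta_a^2\le\sum_a\Big(\frac1{p_a}+p_aK\Gamma\Big)\le2K\Gamma .
\]
Each $\ell_t$ is at most the increase in $\log\det V$, so $\sum_t\ell_t\le d\log T$. As $\Phi\ge0$ and $\eta_a\ge\sqrt{K\Gamma}$, we get
\[
\E\sum_t\sum_ap_az_a^2\le8\sqrt{K\Gamma}\,d\log T .
\]
By \eqref{eq:igw} and the choice of $\gamma$, $R(T)\le16KT/\gamma$, which is the stated bound.\qed

\subsection{Proof of Theorem \ref{th:cost}}

Store $V^{-1}$ and update it by the Sherman--Morrison formula. A step then needs one matrix--vector product, one rank-one update and $K$ inner products.

For the bit bound, take constants $c_2\gg c_1\gg1$. Round stored numbers to multiples of $T^{-c_2}$. If one exceeds $T^{c_1}$ in magnitude, give up and play arm $1$ from then on. Let $V$ and $b_a$ denote the exact sums along the run of the rounded algorithm. The eigenvalues of $V$ lie in $[1,T^{O(1)}]$. Each rounding of the stored matrix therefore changes its inverse by $T^{-c_2+O(1)}$, and these changes accumulate additively. So the stored matrix stays within $T^{-c_2+O(1)}$ of $V^{-1}$.

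In Algorithm~\ref{alg:gap}, this changes the threshold by at most one percent and each prediction by at most $\Delta/10$. The proof has room for both. By the sub-gaussian tail bound, the algorithm gives up with probability at most $1/T$.

In Algorithm~\ref{alg:mm}, rounding adds at most $1/T$ to the expected change of $\Phi$ per step. Hence $\Phi$, stopped on giving up, has expectation $T^{O(1)}$, with an exponent independent of $c_1$. Since $\Phi\ge\|\hat\theta_a-\theta_a\|^2$, Markov's inequality bounds the probability of giving up by $1/T$.\qed

\section{Proof of Theorem \ref{th:gaplb}}\label{sec:gaplb}

\subsection{Arms On and Off Duty}\label{sec:embed}

Both lower bounds use the following embedding. Let $D=\lfloor d/2\rfloor$. Choose unit vectors $\phi_1,\dots,\phi_{K-1}\in\reals^{d-D-2}$ with $|\phi_\alpha^\dagger\phi_\beta|\le1/2$ for $\alpha\ne\beta$. By Hoeffding's inequality, normalized random sign vectors will do when $K\le e^{cd}$. For $\alpha<K$, $v,\vartheta_\alpha\in\reals^D$ and $z\in\reals$, set
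\[
x(\alpha,v,z)=\Big(\frac v2,\frac{\phi_\alpha}2,\frac12,2z\Big),\quad
\theta_\alpha=\Big(2\vartheta_\alpha,\frac{\phi_\alpha}2,0,0\Big),\quad
\theta_K=\Big(0,0,\frac12,\frac12\Big).
\]
In context $x(\alpha,v,z)$, arm $\alpha$ is \emph{on duty} and has mean $\frac14+\vartheta_\alpha^\dagger v$. Arm $K$ has mean $\frac14+z$. Any other arm $\beta$ is \emph{off duty} and has mean $\frac14\phi_\alpha^\dagger\phi_\beta+\vartheta_\beta^\dagger v$.

Call such an instance \emph{tame} if always $\|v\|\le1$, $|z|\le1/32$ and $\|\vartheta_\alpha\|\le1/32$. A tame instance satisfies the norm bounds of the model, and each off-duty play costs at least $1/16$ in regret.

\subsection{The Adversary}

Let $m=K-1$ for part (a) and $m=1$ for part (b). We use only the contexts $x(\alpha,u/\sqrt D,\Delta)$ with $\alpha\in[m]$ and $u\in\{0,1\}^D$, which we abbreviate to $(\alpha,u)$.

Say that the pair $(t,M)$ \emph{trusts} $(\alpha,u)$ if, in state $M$ at time $t$, the learner answers this context with an arm other than $K$ with probability at most $1/\sqrt T$. Say that $\alpha$ is \emph{loose} at $(t,M)$ if $(\alpha,u)$ is trusted for more than $2^{D/2+1}$ vectors $u$. The next lemma shows that a learner which trusts certain short lists must also trust much else. Put $n=\lfloor D/(2\log_2(D+1))\rfloor$.

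\begin{lemma}\label{lem:lists}
There are lists $U_1,\dots,U_m$, each of $n$ vectors in $\{0,1\}^D$, with the following property. Whenever $(t,M)$ trusts $(\alpha,u)$ for all $\alpha\in[m]$ and $u\in U_\alpha$, at least $m/2$ arms are loose at $(t,M)$.
\end{lemma}
\begin{proof}
Draw all list entries independently and uniformly. A fixed pair with fewer than $m/2$ loose arms trusts every entry with probability at most $2^{-(D/2-1)nm/2}$. There are $T2^S$ pairs. For small $c$ and large $d$, the hypotheses give $S+\log_2T<(D/2-1)nm/2$, so a union bound applies.\qed
\end{proof}

\begin{lemma}\label{lem:fiber}
For each $\alpha$ there is a random $w\in\{-1,0,1\}^D$, with law $\pi_\alpha$, that is always orthogonal to $U_\alpha$ and satisfies $\prob(w^\dagger u\ge1)\ge1/8$ for all but at most $2^{D/2+1}$ vectors $u\in\{0,1\}^D$.
\end{lemma}
\begin{proof}
The map $y\mapsto(y^\dagger u)_{u\in U_\alpha}$ on $\{0,1\}^D$ has a fiber $F$ of size at least $2^D/(D+1)^n\ge2^{D/2}$. Let $w=y-y'$, with $y,y'$ independent and uniform on $F$. Put $\psi(u)=\E(-1)^{y^\dagger u}$. Parseval's identity gives $\sum_u\psi(u)^2=2^D/|F|\le2^{D/2}$. So $\psi(u)^2\le1/2$ with at most $2^{D/2+1}$ exceptions. For every other $u$, the integer $w^\dagger u$ is odd with probability $(1-\psi(u)^2)/2\ge1/4$. Its law is symmetric, which proves the claim.\qed
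\end{proof}

Call $(\alpha,u)$ \emph{novel} if $u$ satisfies the inequality in Lemma~\ref{lem:fiber}. Every loose arm has a trusted novel context. At time $t$ the adversary reads $M$ and acts as follows.
\begin{itemize}
\item If some $(\alpha,u)$ with $u\in U_\alpha$ is not trusted, it presents one. We call this a \emph{decoy}.
\item Otherwise it presents a trusted novel context, which we call a \emph{probe}. Among the loose arms, it uses one with the fewest probes so far.
\end{itemize}
This attack ends after $N=\lfloor\sqrt T/10\rfloor$ probes, or at the first probe not answered by arm $K$, or at time $T$, whichever comes first. Any remaining steps use the context $(1,0)$.

In the \emph{null} instance, all $\vartheta_\beta$ are zero. In the \emph{alternative} $(\alpha,w)$, we change $\vartheta_\alpha$ to $2\Delta\sqrt D\,w$. The adversary is the same in all these instances, and they are all tame. The mean of the on-duty arm differs from that of arm $K$ by an odd multiple of $\Delta$, so they are also $\Delta$-separated.

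\subsection{The Regret}

Let $B$ be the learner's largest regret on these instances. We may assume $B\le\Delta\sqrt T/8$. Otherwise both claims hold, since $K/\Delta^3\le T^{3/20}$.

In the null instance, each decoy costs at least $\Delta/\sqrt T$ in conditional expectation. So the expected number of decoys is at most $T/8$, and there are $T/2$ or more with probability at most $1/4$. Some probe is not answered by arm $K$ with probability at most $N/\sqrt T\le1/10$. Hence, with probability at least $1/2$, there are $N$ probes and all are answered by arm $K$.

On this event, some arm has at least $N/m$ probes. Just before its last probe, it was the least probed of at least $m/2$ loose arms. So at least $m/2$ arms have at least $N/m-1\ge\sqrt T/(20m)$ probes each.

Now draw $\alpha$ uniformly from $[m]$ and $w$ from $\pi_\alpha$. Consider the joint law of $(\alpha,w)$ and the run up to the last action of the attack, excluding its reward. Denote it by $\prob_0$ when the run is in the null instance, and by $\prob_1$ when it is in the alternative $(\alpha,w)$. Let $\mathcal E$ be the event that at least $N_1=\sqrt T/(320m)$ probes $(\alpha,u)$ have $w^\dagger u\ge1$ and are answered by arm $K$.

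Under $\prob_0$, the run is independent of $(\alpha,w)$. Given the run and $\alpha$, the fraction of the probes of $\alpha$ with $w^\dagger u\ge1$ has mean at least $1/8$. It is therefore at least $1/16$ with probability at least $1/15$. Under $\prob_1$, the event $\mathcal E$ costs at least $\Delta N_1$. Thus
\begin{equation}\label{eq:p0p1}
\prob_0(\mathcal E)\ge\frac12\cdot\frac12\cdot\frac1{15}=\frac1{60},\qquad\prob_1(\mathcal E)\le\frac B{\Delta N_1}.
\end{equation}

The two laws differ only in the rewards of arm $\alpha$, which are observed only on decoys. On its own decoys, $w^\dagger u=0$. On those of other arms it is off duty, and its mean changes by at most $2\Delta D\le\Delta d$. The null instance has at most $16B$ off-duty plays in expectation. By the chain rule,
\begin{equation}\label{eq:kl}
\KL(\prob_0\|\prob_1)\le\frac{\Delta^2d^2}2\cdot\frac{16B}m .
\end{equation}

If $m=1$, arm $1$ is never off duty and $\prob_0=\prob_1$. Then \eqref{eq:p0p1} gives $B\ge\Delta N_1/60$, which is part (b).

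Part (a) holds if $B\ge T^{1/8}$, because $K/\Delta^2\le T^{1/10}$. Otherwise \eqref{eq:p0p1} gives $\prob_1(\mathcal E)\le T^{-1/4}$ for large $d$. By data processing,
\[
\KL(\prob_0\|\prob_1)\ge\prob_0(\mathcal E)\log\frac1{\prob_1(\mathcal E)}-\log2\ge\frac{\log T}{300}.
\]
Together with \eqref{eq:kl}, this proves (a).\qed

\section{Proof of Theorem \ref{th:mmlb}}\label{sec:mmlb}

We give each arm $L$ pools of random vectors. A context is built from a vector of the last pool, projected orthogonally to one block from each earlier pool. The blocks change like the digits of a base-$k$ counter. The learner is uncertain about the first pool simply because it has not seen all of it. We show that this uncertainty passes from each pool to the next, where it is about $\sqrt k$ times smaller but recurs $k$ times as often.

\subsection{The Instance}

Set
\begin{gather*}
m=K-1,\qquad A=\Big(\frac T{Kd}\Big)^{1/5},\qquad B=KdA^3=\frac T{A^2}=(Kd)^{2/5}T^{3/5},\\
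L=1+\Big\lceil\frac{\log A}{\log\lfloor\sqrt Q\rfloor}\Big\rceil,\quad k=\lceil A^{1/(L-1)}\rceil,\quad b=\Big\lfloor\frac D{4kL}\Big\rfloor,\quad n=kb,\quad\gamma=\frac1{150L},\\
\delta_j=\frac{\sqrt D}{k^{(j-1)/2}(\log T)^{6j}},\qquad\lambda=\frac{\sqrt{K/B}}{\log^3T},\qquad\Delta=\lambda\delta_L .
\end{gather*}
Throughout, the constants $C$ and $d_0$ of the theorem are taken large enough. In particular $\log T\le d^{1/C}$, so the embedding of Section~\ref{sec:embed} is available. The definitions give
\begin{gather*}
A\ge d^{2/5},\qquad k\le\sqrt Q,\qquad 2\le L\le\frac{3\log T}{\log Q}\le\log T,\\
A\le k^{L-1}\le2^{L-1}A\le2A^2,\qquad\frac D{8L}\le n\le\frac D{4L}.
\end{gather*}
It follows that
\begin{equation}\label{eq:par}
b\ge\log^8T,\qquad\frac S{mnb}\le\gamma^2,\qquad\frac{A^{-2}}{(\log T)^{9L}}\le\Delta\le\frac{A^{-2}}{\log^3T}.
\end{equation}

For each $\alpha\in[m]$, draw $w_\alpha\sim N(0,I_D)$. For each $\alpha\in[m]$ and each \emph{level} $j\in[L]$, draw a \emph{pool} $(\alpha,j)$ of $2n$ vectors from $N(0,I_D)$. All draws are independent. The \emph{record} of a pool vector $g$ of arm $\alpha$ is the pair $(g,w_\alpha^\dagger g)$. Put $\vartheta_\alpha=2\lambda\sqrt D\,w_\alpha$.

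Take a complete $k$-ary tree of depth $L-1$. Each node of depth $j-1$ holds, for each $\alpha$, an independent uniformly random ordering of pool $(\alpha,j)$. If $j<L$, its $r$-th child receives, for each $\alpha$, the \emph{block} of vectors in places $(r-1)b+1,\dots,rb$ of this ordering. Thus blocks use only the first $n$ places. A \emph{position} is a pair $(i,\alpha)$ of a place and an arm. Positions are ordered lexicographically. Let $\mathcal P=\{n+1,\dots,2n\}\times[m]$.

The adversary visits the leaves from left to right. At each leaf it runs one \emph{test} for each $(i,\alpha)\in\mathcal P$, in order. Let $g$ be the vector in place $i$ of the leaf's ordering of pool $(\alpha,L)$. Let $X$ be the projection of $g$ orthogonally to the $L-1$ blocks of arm $\alpha$ on the path to the leaf. Draw fresh $\xi$ uniform on $[-1,1]$ and $\sigma$ uniform on $\{-1,1\}$, and put
\[
Z=w_\alpha^\dagger X+\delta_L\xi+2\delta_L\sigma .
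\]
The test presents $x(\alpha,X/(2\sqrt D),\lambda Z)$ for $\ell=\lfloor T/N\rfloor$ steps, where $N=mnk^{L-1}\le T$ is the number of tests. Leftover steps use $x(1,0,0)$. Since $T/N=O(LA^4)$, we have
\begin{equation}\label{eq:ell}
N\ell\ge T/2,\qquad\ell\Delta^2\le1/100 .
\end{equation}
During a test, arm $\alpha$ has mean $\frac14+\lambda w_\alpha^\dagger X$ and arm $K$ has mean $\frac14+\lambda Z$. The second minus the first has sign $\sigma$ and magnitude in $[\Delta,3\Delta]$.

Except with probability $T^{-2}$, all the Gaussian vectors have norm at most $2\sqrt D$. The instance is then tame, because $\lambda D\le\sqrt d/A^{3/2}\le d^{-1/10}$. We extend the learner arbitrarily to contexts outside the unit ball, and do not condition on tameness. We may assume that its regret is at most $B$ on every tame instance of the construction, as otherwise the theorem holds.

\subsection{Information from Off-Duty Plays}

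An off-duty play of arm $\beta$ reveals information through the term $\lambda w_\beta^\dagger X_t$ in its mean, where $X_t$ is the vector $X$ in use at time $t$. Define
\[
\kappa=\frac{\lambda^2}2\,\E\sum_{t:\ a_t\text{ off duty}}(w_{a_t}^\dagger X_t)^2 .
\]
The expected number of terms is at most $16B+1$. If $\beta$ is off duty at time $t$, then $w_\beta$ is independent of $X_t$, so
\[
\E\exp\big(\pm w_\beta^\dagger X_t/\sqrt{2D}\big)\le\big(1-\tfrac1{2D}\big)^{-D/2}\le2 .
\]
Hence, for a universal $C'$, the expected excesses of $(w_\beta^\dagger X_t)^2$ over $C'D\log^2T$ sum to at most $1$ over all such pairs $(t,\beta)$. Therefore
\begin{equation}\label{eq:kappa}
\kappa=O(\lambda^2BD\log^2T)=O(KD/\log^4T),\qquad\text{and so}\quad\kappa\le\gamma^2mn .
\end{equation}

Fix a path $\nu_0,\dots,\nu_{L-1}$ from the root to a leaf. Let $M_j$ be the learner's state just before the first test below $\nu_j$; in particular, $M_0$ is constant. List the level-$j$ pools in the orders held by $\nu_{j-1}$. For $p=(i,\alpha)\in\mathcal P$, we use the following notation.
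\begin{itemize}
\item $g_{j,p}$ is the level-$j$ vector in position $p$, and $\rho_{j,p}$ is its record.
\item $X_{j,p}$ is the projection of $g_{j,p}$ orthogonally to the blocks of arm $\alpha$ at $\nu_1,\dots,\nu_{j-1}$, and $Y_{j,p}=w_\alpha^\dagger X_{j,p}$.
\item $E_{j,p}$ lists the records of all blocks at $\nu_1,\dots,\nu_{j-1}$, of all level-$j$ positions before $p$, and of all levels greater than $j$.
\item $M'_{j,p}$ is $M_j$ if $j<L$. If $j=L$, it is the state just before test $p$ at the leaf.
\end{itemize}
By linearity, $X_{j,p}$ and $Y_{j,p}$ are functions of $(E_{j,p},\rho_{j,p})$.

\begin{lemma}\label{lem:leak}
For every $j\in[L]$, $\ \avg_{p\in\mathcal P}I(\rho_{j,p};M'_{j,p}\mid M_{j-1},E_{j,p})\le\gamma^2$.
\end{lemma}
\begin{proof}
Define a \emph{muted} process which, from the moment $M_{j-1}$ is formed, omits the term $\lambda w_\beta^\dagger X_t$ from all off-duty rewards. The relative entropy of the real process with respect to the muted one is at most $\kappa$. The joint law of $M_{j-1}$ and all records is the same in both.

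Let $O_p$ be the transcript, including states, from $M_{j-1}$ to $M'_{j,p}$. The tests in this period use only vectors whose records are in $E_{j,p}$. In the muted process, their contexts and mean rewards are functions of $E_{j,p}$ and of independent randomness. This randomness consists of the variables $\xi,\sigma$ and the orderings at nodes off the path, expressed relative to those on the path. So in the muted process, $O_p$ and $\rho_{j,p}$ are independent given $(M_{j-1},E_{j,p})$.

Let $p_1<p_2<\cdots$ enumerate $\mathcal P$. Apply the chain rule for relative entropy to the sequence
\[
(M_{j-1},E_{j,p_1}),\ O_{p_1},\ \rho_{j,p_1},\ O_{p_2},\ \rho_{j,p_2},\ \dots
\]
By the two facts above, the term of $\rho_{j,p}$ equals $I(\rho_{j,p};O_p\mid M_{j-1},E_{j,p})$ in the real process. All other terms are nonnegative. So these informations sum to at most $\kappa$, and \eqref{eq:kappa} finishes the proof.\qed
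\end{proof}

By Pinsker's and Jensen's inequalities, we may therefore resample $M'_{j,p}$ from its law given $(M_{j-1},E_{j,p})$, independently of $\rho_{j,p}$, at an average cost of at most $\gamma$ in total variation.

\subsection{A Rectangle Inequality}

For a real random variable $Y$ and side information $G$, let
\[
q(Y\mid G;\delta)=\sup_\psi\prob\big(|Y-\psi(G)|\le\delta\big)
\]
be the best chance of guessing $Y$ to within $\delta$. Randomized guesses do no better. For a law $\mu$ on $\reals$, let $\mu+t$ be its translate by $t$. The next lemma turns uncertainty at scale $\delta$ into flatness at a much larger scale.

\begin{lemma}\label{lem:rect}
Let $G,\rho$ be random elements, let $u,W$ be real random variables, and let $y$ be a real function of $(G,\rho)$. Put
\begin{gather*}
I_1=I(W;\rho\mid G,u),\qquad I_2=I(W-yu;u\mid G,\rho),\\
I_3=\E\,\KL\big(\law(u\mid G,\rho)\,\|\,N(0,1)\big).
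\end{gather*}
Let $\mu=\law(W\mid G,\rho,u)$. If $\delta>0$, $0<\eta\le\gamma^2/8$ and $0\le t\le\gamma^3\delta/(16\eta)$, then
\[
\prob\big(\TV(\mu,\mu+t)>\gamma^2\big)\le q(y\mid G;\delta)+\frac{4(I_1+I_2)}{\eta^2}+5\sqrt{I_3}+2\gamma .
\]
\end{lemma}
\begin{proof}
Let $d_H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It is a translation-invariant metric with $\TV\le d_H\le\sqrt{\KL}$. Fix versions of all conditional laws, and write $\mu_{\rho,u}$ for $\mu$, suppressing $G$. Call $(\rho,u)$ \emph{good} if
\[
d_H\big(\mu_{\rho,u},\law(W\mid G,u)\big)\le\eta\quad\text{and}\quad d_H\big(\mu_{\rho,u}-yu,\law(W-yu\mid G,\rho)\big)\le\eta .
\]
By Markov's inequality, this fails with probability at most $(I_1+I_2)/\eta^2$.

Now replace $u$ by a standard Gaussian independent of $(G,\rho)$, keeping the same kernels. This changes the law of $(G,\rho,u)$ by at most $\sqrt{I_3}$ in total variation. Draw $\rho'$ as a conditionally independent copy of $\rho$ given $G$, with corresponding value $y'$. Then $|y-y'|\le\delta$ with probability at most $q(y\mid G;\delta)$.

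Let $r=\lfloor\gamma^2/(8\eta)\rfloor\ge\gamma^2/(16\eta)$, so that $t/r\le\gamma\delta$. If $|y-y'|>\delta$, put $u'=u+t/(r(y'-y))$; otherwise put $u'=u$. Given $(G,\rho,\rho')$, the variable $u'$ is a standard Gaussian shifted by at most $\gamma$. Its law is therefore within $\gamma$ of $N(0,1)$ in total variation. Hence $|y-y'|>\delta$ and all four pairs in $\{\rho,\rho'\}\times\{u,u'\}$ are good, except with probability
\[
q(y\mid G;\delta)+4\Big(\frac{I_1+I_2}{\eta^2}+\sqrt{I_3}\Big)+2\gamma .
\]
On this event, each of the following four approximations holds to within $2\eta$ in $d_H$:
\begin{align*}
\mu_{\rho,u}&\approx\mu_{\rho',u},&\mu_{\rho',u}+y'(u'-u)&\approx\mu_{\rho',u'},\\
\mu_{\rho',u'}&\approx\mu_{\rho,u'},&\mu_{\rho,u'}-y(u'-u)&\approx\mu_{\rho,u}.
\end{align*}
The total shift around the rectangle is $(y'-y)(u'-u)=t/r$. So $d_H(\mu,\mu+t/r)\le8\eta$, and the triangle inequality gives $d_H(\mu,\mu+t)\le8\eta r\le\gamma^2$. This conclusion depends only on $(G,\rho,u)$. Returning to their original law costs another $\sqrt{I_3}$.\qed
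\end{proof}

\subsection{Passing Uncertainty to the Next Level}

Write $F_{j,p}=(M_{j-1},E_{j,p},X_{j,p})$ and $\tilde Y_{j,p}=Y_{j,p}+\delta_j\xi$, where $\xi$ is independent and uniform on $[-1,1]$.

\begin{lemma}\label{lem:ind}
For every $j\in[L]$, the quantity $\beta_j=\avg_pq(Y_{j,p}\mid F_{j,p};\delta_j)$ is at most $15j\gamma$. For $j\ge2$ we also have
\begin{equation}\label{eq:flat}
\avg_p\TV\big(\law(F_{j,p},\tilde Y_{j,p}),\ \law(F_{j,p},\tilde Y_{j,p}+4\delta_j)\big)\le15j\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $j=1$. Given $g_{1,p}$ and all other records, $Y_{1,p}$ is Gaussian. Its variance is the squared distance from $g_{1,p}$ to the span of the other pool vectors of its arm. There are at most $D/2$ of these, so the variance is at least $D/4$ except with probability $\gamma$. Thus $\beta_1\le\gamma+2\delta_1/\sqrt D\le3\gamma$.

Now let $j<L$. Take an arm $\alpha\in[m]$, places $i,i'\in\{n+1,\dots,2n\}$ and an integer $s\in\{0,\dots,b-1\}$. All averages below are over these four indices. Put
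\[
p=(i,\alpha),\quad p'=(i',\alpha),\quad f=g_{j,p},\quad\rho=\rho_{j,p},\quad g=g_{j+1,p'} .
\]
For $0\le s\le b$, let $\Pi_s$ project orthogonally to the blocks of arm $\alpha$ at $\nu_1,\dots,\nu_{j-1}$ and to the first $s$ vectors of its block at $\nu_j$. Thus $\Pi_0f=X_{j,p}$ and $\Pi_bg=X_{j+1,p'}$. Define
\begin{gather*}
\Omega_i=(M_j,\ E_{j+1,p'},\ \text{the level-$j$ records before }p),\qquad\Omega_i^+=(\Omega_i,\rho),\\
W_s=w_\alpha^\dagger\Pi_sg+\delta_{j+1}\xi,\qquad e=\Pi_sf/\|\Pi_sf\|.
\end{gather*}
We will apply Lemma~\ref{lem:rect} to this $\rho$ and to
\[
W=W_s,\qquad u=e^\dagger g,\qquad y=w_\alpha^\dagger e,\qquad G=(\Omega_i,\ \Pi_sf,\ \Pi_sg-ue).
\]
The records of all vectors removed by $\Pi_s$ are in $\Omega_i$, so $y$ is a function of $(G,\rho)$. Note also that $(G,\rho,u)$ carries the same information as $(\Omega_i^+,\Pi_sg)$.

\smallskip\noindent\emph{A symmetry.}
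Exchange $f$ with the $(s+1)$-th vector of the block of arm $\alpha$ at $\nu_j$. Neither of these two places in the ordering held by $\nu_{j-1}$ has been used when $M_j$ is formed. So the exchange preserves the joint law of $M_j$, the vectors $w_\beta$ and the ordered pools. It only permutes the records in $\Omega_i^+$, and it turns $\Pi_s-ee^\dagger$ into $\Pi_{s+1}$. Therefore, up to this permutation of records,
\begin{equation}\label{eq:swap}
(\Omega_i^+,\ \Pi_sg-ue,\ W_s-yu)\quad\text{has the law of}\quad(\Omega_i^+,\ \Pi_{s+1}g,\ W_{s+1}).
\end{equation}

\smallskip\noindent\emph{Bounds on $I_1$ and $I_2$.}
Let $H(s,\Omega)=h(W_s\mid\Omega,\Pi_sg)$. This is at least $\log(2\delta_{j+1})$ because of $\xi$, and at most $\frac12\log(35D)$ because $\E W_s^2\le2D$. So all its values lie in an interval of length at most $\log(3\sqrt D/\delta_L)\le\log^2T$.

Since $\Pi_sf$ is a function of $\Omega_i^+$, we have $I_1\le H(s,\Omega_i)-H(s,\Omega_i^+)$. Since $\Omega_{i+1}$ determines $\Omega_i^+$, these bounds sum over $i$ to at most $\log^2T$. By \eqref{eq:swap}, $I_2=H(s+1,\Omega_i^+)-H(s,\Omega_i^+)$, which telescopes in $s$. Hence
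\begin{equation}\label{eq:i12}
\avg(I_1+I_2)\le\frac{\log^2T}n+\frac{\log^2T}b\le\frac{2\log^2T}b .
\end{equation}

\smallskip\noindent\emph{A bound on $I_3$.}
This is the only step that uses the memory limit. Let
\[
J(s)=\E\,\KL\big(\law(\Pi_sg\mid\Omega_i^+)\,\|\,N(0,\Pi_s)\big).
\]
The chain rule and \eqref{eq:swap} give $I_3=J(s)-J(s+1)$. So $\sum_sI_3\le J(0)\le I(g;\Omega_i^+)$.

Let $\mathcal R_{p'}$ list all records except those of level $j+1$ in position $p'$ or later. It is independent of $g$, and together with $M_j$ it determines $\Omega_i^+$. Thus
\[
I(g;\Omega_i^+)\le I(g;M_j\mid\mathcal R_{p'})\le I(\rho_{j+1,p'};M_j\mid\mathcal R_{p'}).
\]
By the chain rule, the right side sums over all $mn$ positions $p'$ to at most the entropy of $M_j$, which is at most $S$. This sum runs over all arms, which is the source of the factor $K$ in the theorem. By \eqref{eq:par},
\begin{equation}\label{eq:i3}
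\avg I_3\le\frac S{mnb}\le\gamma^2 .
\end{equation}

\smallskip\noindent\emph{Uncertainty in $y$.}
Put $\delta=\delta_j/(2\sqrt D)$. Both $G$ and $Y_{j,p}-\|\Pi_sf\|y$ are functions of $(M_j,E_{j,p},X_{j,p})$. Also, $\|\Pi_sf\|\le2\sqrt D$ except with probability $\gamma$. Outside this event, a guess of $y$ to within $\delta$ yields a guess of $Y_{j,p}$ to within $\delta_j$. Resampling $M_j$ by Lemma~\ref{lem:leak}, we obtain
\begin{equation}\label{eq:y}
\avg q(y\mid G;\delta)\le\beta_j+2\gamma .
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Take $\eta^2=2\log^2T/(\gamma b)$ and $t=4\delta_{j+1}$. By \eqref{eq:par}, $\eta\le\gamma^2/8$. Since $b/D\ge1/(8kL)$,
\[
\frac{\gamma^3\delta}{16\eta}\ge\frac{c\,\delta_j}{\sqrt k\log^5T}\ge t .
\]
So Lemma~\ref{lem:rect} applies to $\mu=\law(W_s\mid\Omega_i^+,\Pi_sg)$. With \eqref{eq:i12}--\eqref{eq:y} and Jensen's inequality, it gives
\[
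\avg\prob\big(\TV(\mu,\mu+t)>\gamma^2\big)\le\beta_j+13\gamma .
\]
Both $F_{j+1,p'}$ and $W_s-\tilde Y_{j+1,p'}$ are functions of $(\Omega_i^+,\Pi_sg)$. So the left side of \eqref{eq:flat} at level $j+1$ is at most $\beta_j+13\gamma+\gamma^2$.

Finally, suppose $\TV(\mu,\mu+t)\le\gamma^2$, and take any interval of length $t$. Each of its first $1/\gamma$ translates by multiples of $t$ has mass within $\gamma$ of its own. As $\mu$ has no atoms, these masses sum to at most $1$. So the interval has mass at most $2\gamma$. A guess within $\delta_{j+1}$ of $Y_{j+1,p'}$ is within $t/2$ of $\tilde Y_{j+1,p'}$. Hence $\beta_{j+1}\le\beta_j+15\gamma$, which completes the induction.\qed
\end{proof}

\subsection{From Uncertainty to Regret}

Fix $\tau\in[\ell]$, and consider the $\tau$-th step of test $p=(i,\alpha)$ at the leaf $\nu_{L-1}$. Set $\hat\sigma=1$ if the learner plays arm $K$ at this step, and $\hat\sigma=-1$ otherwise. We bound $\avg_p\prob(\hat\sigma=\sigma)$ by changing the process twice.

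First, within this test only, give arm $\alpha$ the mean $\frac14+\lambda Z$ and mute the off-duty rewards. By \eqref{eq:ell} and \eqref{eq:kappa}, the relative entropy of this change, averaged over $p$, is at most $9\ell\Delta^2/2+\kappa/(mn)\le0.045+\gamma^2$. So it costs at most $0.16$ in total variation on average. Now $\hat\sigma$ is a randomized function of $(M'_{L,p},X_{L,p},Z)$.

Second, resample $M'_{L,p}$ by Lemma~\ref{lem:leak}, at an average cost of $\gamma$. The variables $\xi,\sigma$ of this test are independent of all variables in that lemma. Now $\hat\sigma$ is a randomized function of $F_{L,p}$ and $Z=\tilde Y_{L,p}+2\delta_L\sigma$. By \eqref{eq:flat}, the laws of $(F_{L,p},Z)$ under the two signs are at average distance at most $15L\gamma=0.1$. So $\hat\sigma=\sigma$ with average probability at most $0.55$.

In the real process, therefore, $\avg_p\prob(\hat\sigma=\sigma)\le0.55+0.16+\gamma\le3/4$. This holds for every $\tau$ and every leaf. The expected number of steps with $\hat\sigma\ne\sigma$ is thus at least $N\ell/4\ge T/8$. Instances that are not tame contribute at most $1$ to this number. On a tame instance, each such step costs at least $\Delta$. So some tame instance, whose contexts are fixed in advance, has
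\begin{equation}\label{eq:final}
R(T)\ge\frac{\Delta T}9\ge\frac B{9(\log T)^{9L}} .
\end{equation}
Since $L\le3\log T/\log Q$, the right side is at least $BT^{-\varepsilon}$.\qed

\section{Oblivious Adversaries under Separation}\label{sec:obl}

The adversary of Theorem~\ref{th:gaplb} reads the learner's state. The need for nearly $Kd^2$ bits under separation does not depend on this power. The tame instances of Section~\ref{sec:mmlb} are oblivious and $\Delta$-separated, for the value of $\Delta$ defined there. One of them has regret at least $\min\{B,\Delta T/9\}=\Delta T/9$. By \eqref{eq:par}, this is at least
\[
Kd\,\Delta^{-3/2}\,T^{-O(\varepsilon)} .
\]
So in the range of Theorem~\ref{th:mmlb}, when $\varepsilon\to0$ and $T$ is superpolynomial in $Kd$, the rate $\poly(K,d,\log T)/\Delta$ is out of reach even against oblivious adversaries. Theorem~\ref{th:gapub} gives the exponent $2$. We have not determined where in $[3/2,2]$ the optimal oblivious exponent lies.

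\section{Conclusions}\label{sec:concl}

With adversarial contexts, one second-moment matrix per arm is close to the least space that supports the rates $\sqrt T$ and $1/\Delta$. One shared matrix gives $T^{3/5}$ and $\Delta^{-2}\log T$. In the ranges of our theorems, these exponents stay optimal until the space is nearly $Kd^2$, the first against oblivious adversaries and the second against white-box ones.

Besides the exponent in Section~\ref{sec:obl}, two gaps remain. The bounds without separation differ by a factor $K^{2/5}T^{o(1)}$, and those with separation differ by a factor $\poly(d,\log\frac1\Delta)$. It would also be useful to remove the need for Algorithm~\ref{alg:gap} to know $\Delta$.

\end{document}
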